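\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\IRD}{\mathtt{IRD}}
\newcommand{\EIRD}{\mathtt{EIRD}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\mix}{\operatorname{mix}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Finding Steady States for Agents with Adaptive Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recommender repeatedly offers $k$ of $n$ items to an agent whose preference scores lie in $[\lambda,1]$ and are $L$-Lipschitz functions of its memory of past choices. Call a memory vector \emph{steady} if some distribution over menus leaves it unchanged in expectation. \citet{AB23} showed that the best steady vector is NP-hard to approximate. We ask how hard it is to find \emph{any} steady vector. One always exists, and the answer is governed by the least integer $d\ge0$ with $\lambda\ge (k-d-1)/(n-d-1)$. For fixed $n,k,\lambda$, the deterministic query complexity is zero if $d=0$, is $\Theta(\log L)$ if $d=1$, and is $L^{d-1-o(1)}$ if $d\ge2$. In the last case the problem is also PPAD-complete. When $k$ is proportional to $n$ and $L=\mathrm{poly}(n)$, there is a sharp threshold at $\lambda=k/n$. Above it the uniform distribution is steady. Below it, improving on the worst-case guarantee of the uniform distribution by any constant is PPAD-complete and takes $n^{\Theta(n)}$ randomized queries. The proofs give new lower bounds for approximate Sperner problems. In particular, finding a cell with any fixed fraction of the colors is PPAD-complete already for polynomial side length.
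\end{abstract}

\section{Introduction}

What a user consumes affects what they will choose next. A platform therefore cannot assume that a pattern of consumption will last: a user who has followed it for long enough may no longer be willing to continue, whatever is recommended. Before choosing among the patterns that can be sustained, the platform needs to find one.

In the model of \citet{AB22,AB23}, the sustainable patterns are the memory vectors $v$ that lie in their own set $\IRD(v,M)$ of instantaneously realizable distributions. We call them \emph{steady}. The positive results for this model use assumptions that supply a steady vector for free. \citet{AB23} assume either that all scores are at least $k/n$ or that scores are scale-bounded with a small distortion, and in both cases the uniform distribution is steady. For general models they prove that optimizing a reward over steady vectors is NP-hard. This leaves a more basic question.
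\begin{center}
\emph{If the scores may fall below $k/n$, can a recommender still find a single steady state?}
\end{center}

Existence follows from Brouwer's theorem, but the hardness of fixed points does not settle the question. Steadiness is a system of inequalities. Its solution set has nonempty interior and meets every face of the simplex spanned by $k$ items, and an algorithm may return any point of this set. We measure how much this freedom helps. The problem behaves like a fixed-point problem in dimension
\begin{equation}\label{eq:d}
d=\max\Big\{0,\ \Big\lceil \frac{k-\lambda n}{1-\lambda}\Big\rceil-1\Big\},
\end{equation}
which we call the \emph{deficiency}. For $k\ll n$, each decrease of about $1/n$ in the minimum score adds one dimension.

\subsection{Setting}

The agent has a memory vector $v\in\Delta(n)$, a discounted average of its past choices. When shown a menu of $k$ items, it picks item $i$ with probability proportional to a score $f_i(v)\in[\lambda,1]$. The recommender may randomize the menu, and $v$ is steady if this can be done so that the chosen item has distribution $v$. Steadiness does not depend on the discount factor.

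We let the recommender evaluate the scores exactly at any memory vector, through an oracle or an explicit program. Our algorithm is thus a planning procedure, and we make no claim that the agent can be moved to its output. Our randomized lower bounds also apply to interaction with the agent, since one query suffices to simulate a round.

\subsection{Our Results}

For fixed $n,k,\lambda$ and small fixed accuracy, the results are as follows. In the last column $L$ is written in binary.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
Minimum score & Deficiency & Deterministic queries & Explicit model\\ \hline
$\lambda\ge\frac{k-1}{n-1}$ & $0$ & $0$ & trivial\\
$\frac{k-2}{n-2}\le\lambda<\frac{k-1}{n-1}$ & $1$ & $\Theta(\log L)$ & polynomial time\\
$\frac{k-d-1}{n-d-1}\le\lambda<\frac{k-d}{n-d}$ & $d\ge2$ & $L^{d-1-o(1)}$ & PPAD-complete
\end{tabular}
\end{center}
In particular, menus of two items are always easy, while menus of three items become hard as soon as $\lambda<1/(n-2)$.

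In Section \ref{sec:alg} we give the algorithm. It searches only among distributions in which all but $d$ items are tied for the largest weight.

In Section \ref{sec:det} we show that the exponent $d-1$ is optimal for deterministic algorithms. The main step is to show that finding $d+1$ colors in a Sperner coloring is essentially as hard in every fixed higher dimension as it is in dimension $d$.

In Section \ref{sec:hard} we treat explicit models and randomized algorithms. The latter need $L^{\Omega(d)}$ queries when $d\ge2$, with an absolute constant in the exponent. We do not determine this constant. When $k=\lfloor\beta n\rfloor$, we show that the problem is PPAD-complete for every fixed $\lambda<\beta$, even with $L=\mathrm{poly}(n)$, and we identify the exact accuracy at which it becomes hard. In this regime the assumption $\lambda\ge k/n$ of \citet{AB23} marks the boundary of tractability.

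\subsection{Related Work}

\paragraph{Adaptive preferences}
The model and the sets $\IRD$ are due to \citet{AB22}. Discounted memory, smooth models and menu times are due to \citet{AB23}, whose target sets consist entirely of steady vectors. \citet{BPR24} obtain regret bounds under local controllability, which makes every state under consideration steady. For unknown dynamics they also assume that a nearly stabilizing action is given. \citet{DM22} propose stationary preferences as a design goal in a different model.

\paragraph{Performative prediction}
Steady vectors resemble the performatively stable points of \citet{PZMH20}. \citet{ACPSY26} show that finding such points becomes PPAD-complete just beyond the regime in which retraining is a contraction. Their threshold concerns the sensitivity of the environment. Ours concerns how much control the menus provide, and its easy side allows arbitrary Lipschitz constants.

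\paragraph{Fixed points and approximate Sperner}
On a $d$-dimensional grid of side $N$, with $d\ge2$ fixed, finding a fixed point or a fully colored cell takes $\Theta(N^{d-1})$ queries \citep{HPV89,CD08,CT07,DQS12}. The closest work to our lower bounds is that of \citet{GRRS24}. They show that finding three of $n$ colors is PPAD-complete for exponentially large $N$ and requires $N^{\Omega(1/n)}$ queries. As they explain, the construction of \citet{Rub16} gives hardness of finding a $1-\delta$ fraction of the colors for a small constant $\delta$, with constant side length on the cube. Corollary \ref{cor:sperner} gives the exact deterministic exponent for every number of colors, a randomized exponent that does not decay with $n$, and hardness for every constant fraction of the colors with polynomial side length.

\paragraph{Techniques}
Our algorithm combines the variable-dimension method of \citet{LT79} with bisection, as in \citet{HPV89} and \citet{CD08}. Our adversary borrows random shifts from graph decomposition \citep{MPX13}, a hierarchy of sparse sets in the spirit of \citet{Gacs86}, and buffer layers from online coloring of grids \citep{Akb23}. Our reductions use the path embedding of \citet{HPV89} and the idea of \citet{Rub16} of placing vertices at codewords. Removing one dimension at a time with a planar instance (Lemma \ref{lem:planar}) is the idea of \citet{GRRS24}. The new step in the reductions removes a constant fraction of the dimensions on all faces at once, so that it can be iterated (Lemma \ref{lem:thin}).

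\section{Preliminaries}

We write $\Delta(n)$ for the simplex and $\mathbf u_n$ for its center. We write $[t]_0^1$ for $t$ truncated to $[0,1]$, and $\clip$ for coordinatewise truncation to $[-1,1]$. Ties in an $\arg\max$ go to the least index. Throughout, $2\le k<n$ and $0<\lambda<1$.

\subsection{Interaction Model}

A preference model $M=(f_1,\dots,f_n)$ is \emph{$(\lambda,L)$-smooth} if each $f_i:\Delta(n)\to[\lambda,1]$ is $L$-Lipschitz in the $\ell_1$ norm. We do not impose the optional normalization that the scores have constant sum. From a menu $K$ of $k$ items, an agent with memory $v$ picks $i\in K$ with probability $f_i(v)/\sum_{j\in K}f_j(v)$. The set $\IRD(v,M)$ is the convex hull of these choice distributions over all menus. After choosing $i_t$, the agent updates its memory to $v_{t+1}=v_t+\eta_t(e_{i_t}-v_t)$, where $\eta_t=1/\sum_{s=0}^{t-1}\gamma^s$ for a discount factor $\gamma$. Hence the memory can be held fixed in expectation exactly when $v\in\IRD(v,M)$.

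\subsection{Steady Memory Vectors}

The \emph{menu time} of item $i$ at $v$ is
\[
\mu_i(v)=\frac{k\,v_i/f_i(v)}{\sum_j v_j/f_j(v)}.
\]
The menu times sum to $k$. The characterization of $\IRD$ sets in \citet[Section 3.1]{AB23}, applied with $v$ as the target, states that $v\in\IRD(v,M)$ if and only if $\max_i\mu_i(v)\le1$.

\begin{definition}[Steady Vectors]
A memory vector $v$ is $\epsilon$-steady if $\max_i\mu_i(v)\le1+\epsilon$, and steady if it is $0$-steady.
\end{definition}

\begin{lemma}\label{lem:exist}
Every smooth model has a steady vector. Indeed, $v$ is steady whenever it is within $\lambda/(2n^2)$ of $M(v)/\|M(v)\|_1$ in the $\ell_\infty$ norm.
\end{lemma}
\begin{proof}
Brouwer's theorem provides such a $v$. Each $\|M(v)\|_1\,v_i/f_i(v)$ is then within $1/(2n)$ of $1$, so $\mu_i(v)\le\frac kn\cdot\frac{2n+1}{2n-1}<1$.
\end{proof}

\subsection{Deficiency}

Let $\Lambda(j)=j+\lambda(n-j)$, an increasing function of $j$. The deficiency \eqref{eq:d} is the least $d\ge0$ with $\Lambda(d+1)\ge k$. Thus $d\le k-1$. If $d\ge1$, then
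\[
\epsilon^*=k/\Lambda(d)-1>0.
\]

\subsection{Access to the Model}

A \emph{query} at $v$ returns $M(v)$. Randomized algorithms must succeed with probability $2/3$. An \emph{explicit} model is a polynomial-time program that maps rational memory vectors to rational scores and is promised to be $(\lambda,L)$-smooth.

In \textsc{End-of-Line} we have access to the predecessors and successors in a directed graph on $V$ vertices, with in-degrees and out-degrees at most one. We are given the first vertex $o$ of a path and must find another endpoint of a nontrivial path. A problem is PPAD-complete if it is polynomial-time equivalent to \textsc{End-of-Line} on graphs given by circuits. Approximate Brouwer fixed points can be found in PPAD \citep{Pap94}, so by Lemma \ref{lem:exist} steady vectors can be too. Our completeness results therefore only require proofs of hardness.

\section{Targeting a Steady State}\label{sec:alg}

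An item of largest weight in memory uses at least a $\lambda$ fraction of the menu time of any other item. If most items have the largest weight, little menu time is left for the remaining ones.

\begin{lemma}\label{lem:count}
Let $m=\max_i\mu_i(v)$ and $\eta\ge0$. Suppose that $I$ is a set of $j$ items with $\mu_i(v)\ge m-\eta$ for $i\in I$, and that $v_l=\|v\|_\infty$ for $l\notin I$. Then $m\le k/\Lambda(j)+\eta$.
\end{lemma}
\begin{proof}
For $l\notin I$ and any $i$ we have $v_l/f_l(v)\ge v_i\ge\lambda v_i/f_i(v)$, so $\mu_l(v)\ge\lambda m$. Summing the menu times gives $k\ge j(m-\eta)+\lambda(n-j)m\ge\Lambda(j)(m-\eta)$.
\end{proof}

Taking $j=1$ and $\eta=0$ gives
\begin{equation}\label{eq:unif}
\max_i\mu_i(\mathbf u_n)\le k/\Lambda(1),
\end{equation}
so $\mathbf u_n$ is steady when $d=0$. For $d\ge1$ we lower the weights of $d$ items until they are nearly tied with one more item for the largest menu time. For $S\subseteq[n]$ with $|S|\le d$, let $C_S$ be the cube of vectors $y\in[0,N]^n$ supported on $S$. For each integer point $y\in C_S$, put
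\[
v(y)=\frac{N\mathbf 1-y}{\|N\mathbf 1-y\|_1},\qquad \mathrm{lab}(y)=\arg\max_i\mu_i(v(y)).
\]
Give each $C_S$ the standard (Freudenthal) triangulation. An $|S|$-simplex of $C_S$ is \emph{complete} if its $|S|+1$ labels are distinct and include $S$. An $(|S|-1)$-simplex of $C_S$ is a \emph{door} if its set of labels is $S$.

\begin{algorithm}[h]
\caption{(Targeting a Steady State).}\label{alg}
\begin{algorithmic}
\STATE Let $N$ be the least power of two that is at least $4kn(L+1)/(\lambda^2\epsilon)$
\STATE Find $S$ of size $d$ with an odd number of doors on the boundary of $C_S$, and set $P=C_S$
\WHILE{$P$ is not a unit cube}
\STATE Bisect a longest side of $P$, and keep a half with an odd number of doors on its boundary
\ENDWHILE
\STATE Output $v(y)$ for a vertex $y$ of a complete simplex in $P$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $d\ge1$ and $0<\epsilon\le1$. For every $(\lambda,L)$-smooth model, Algorithm \ref{alg} outputs a vector $v$ with
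\[
\max_i\mu_i(v)\le k/\Lambda(d+1)+\epsilon\le1+\epsilon.
\]
If $d=1$, it uses $O(n+\log N)$ queries and polynomial time. If $d\ge2$, it uses $O\big(d\binom nd(N+1)^{d-1}\big)$ queries.
\end{theorem}

The proof is in Appendix \ref{app:alg}. Unless $\Lambda(d+1)=k$, which happens for finitely many values of $\lambda$, the choice $\epsilon=1-k/\Lambda(d+1)$ gives an exactly steady vector.

\section{A Matching Barrier for Deterministic Algorithms}\label{sec:det}

\subsection{From Selectors to Preference Models}

Our hard agents all have the same simple form: they are tired of a few of the items that they have consumed most. The difficulty lies in the rule that selects these items.

\begin{definition}[Selectors]
For $0<\theta<1$, a $(\theta,L)$-selector is a map $s:\Delta(n)\to[0,1]^n$ whose coordinates are $L$-Lipschitz in $\ell_1$, such that $\max_is_i(v)=1$ for all $v$, and $s_i(v)>0$ implies $v_i\ge(1-\theta)\|v\|_\infty$.
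\end{definition}

\begin{lemma}\label{lem:transfer}
If $s$ is a $(\theta,L)$-selector, then $f_i=1-(1-\lambda)s_i$ defines a $(\lambda,L)$-smooth model. If $(1-\theta)k/\Lambda(j)>1+\epsilon$, then every $\epsilon$-steady vector $v$ of this model has $|\supp s(v)|>j$.
\end{lemma}
\begin{proof}
Smoothness is immediate. If $|\supp s(v)|\le j$, then $\sum_lv_l/f_l(v)\le\|v\|_\infty(j/\lambda+n-j)$. An item with $s_i(v)=1$ has $v_i/f_i(v)\ge(1-\theta)\|v\|_\infty/\lambda$. Hence $\mu_i(v)\ge(1-\theta)k/\Lambda(j)$.
\end{proof}

For $\epsilon<\epsilon^*$ the lemma applies with $j=d$ and small $\theta$. It remains to construct selectors for which every point with more than $d$ selected items is hard to find.

\subsection{Finding Few Colors}

Call a coloring $\chi:\Z^n\to[n]$ \emph{$W$-admissible} if $x_{\chi(x)}\ge\max_ix_i-W$ for all $x$. A \emph{cell} is a set $x+\{0,1\}^n$ with $x\in\Z^n$.

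\begin{theorem}\label{thm:colors}
Fix $n>d\ge2$ and $\delta>0$. An adversary can answer $\Omega(W^{d-1-\delta})$ adaptive queries consistently with a $W$-admissible coloring in which every cell containing a queried point has at most $d$ colors. For $d=1$ the same holds for $\Omega(\log W)$ queries.
\end{theorem}

\begin{proof}[Proof sketch]
Suppose first that the adversary may revise its answers. It colors $x$ by the largest coordinate of $x+a(x)$, where $a$ is a sum of perturbations at several scales. A near-tie among $d$ coordinates has codimension $d-1$, so the perturbations can be chosen to avoid such ties near almost $W^{d-1}$ queries. Cells near the queries then have only $d-1$ colors. We make this choice locally, so that each region is revised only a few times. The one spare color lets us dispense with revisions: we leave old answers in place and insulate them from the revised coloring by thin layers.
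\end{proof}

Interpolating the coloring gives a selector, and hence the following bound. Both proofs are in Appendix \ref{app:det}.

\begin{theorem}\label{thm:det}
Fix $n,k,\lambda$ with $d\ge1$, and fix $0\le\epsilon<\epsilon^*$ and $\delta>0$. A deterministic algorithm that finds an $\epsilon$-steady vector in every $(\lambda,L)$-smooth model needs $\Omega(\log L)$ queries if $d=1$, and $\Omega(L^{d-1-\delta})$ queries if $d\ge2$.
\end{theorem}

\section{On Hardness for Explicit Models and Randomized Algorithms}\label{sec:hard}

The adversary above is adaptive, and its constants grow quickly with $n$. We now construct selectors by reductions, which avoids both limitations.

\begin{theorem}[Sharp Threshold]\label{thm:threshold}
Fix rationals $\beta,\lambda\in(0,1)$ and $\epsilon\ge0$, and let $k=\lfloor\beta n\rfloor$.
\begin{enumerate}
\item If $(1+\epsilon)\lambda\ge\beta$, then $\mathbf u_n$ is $\epsilon$-steady for every model with scores in $[\lambda,1]$.
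\item If $(1+\epsilon)\lambda<\beta$, there is a constant $C$ such that finding an $\epsilon$-steady vector of a $(\lambda,n^C)$-smooth model is PPAD-complete and has randomized query complexity $n^{\Theta(n)}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:fixed}
There is an absolute constant $c>0$ with the following property. Fix $n,k$ and a rational $\lambda$ with $d\ge2$, and fix $0\le\epsilon<\epsilon^*$. Finding an $\epsilon$-steady vector of a $(\lambda,L)$-smooth model requires $\Omega(L^{cd})$ randomized queries, and is PPAD-complete when $L$ is written in binary.
\end{theorem}

\subsection{Hiding the Faces of a Cube}

Call a coordinate of $x\in[-1,1]^n$ \emph{free} if it lies in $(-1,1)$, and let $X_m$ be the set of points with at most $m$ free coordinates. A self-map $\Phi$ of the cube is \emph{face-preserving} if $\Phi_i(x)=x_i$ whenever $|x_i|=1$. No continuous face-preserving map sends $X_m$ into $X_{m-1}$. The next lemma gives a map that appears to do much more, as its failures are hard to find.

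\begin{lemma}\label{lem:thin}
Let $100\le m\le n$. Take an \textsc{End-of-Line} instance on $V$ vertices and a prime $q\ge\max\{n,(20V)^{50/m}\}$. There is a face-preserving, $q^{O(1)}$-Lipschitz self-map $\Phi$ of $[-1,1]^n$ such that, for each $x\in X_m$, either $\Phi(x)\in X_{\lfloor0.91m\rfloor}$ or $x$ yields a solution of the instance. Evaluating $\Phi(x)$ and extracting the solution take $O(1)$ queries to the instance, and time polynomial in $q$ and the bit length of $x$.
\end{lemma}

\begin{proof}[Proof sketch]
Round each coordinate of $x$ to $\pm1$ by comparing it with a vector of thresholds. A coordinate stays free only if it nearly agrees with its threshold. We draw the graph in the space of thresholds, with vertices at Reed--Solomon codewords, and use the thresholds at $o$ by default. A point of $X_m$ can agree strongly with only one short stretch of the drawing. As its agreement grows, we first switch to thresholds slightly behind that stretch, and then slide to thresholds slightly ahead of it. The slide ends before the agreement exceeds $0.9m$. This can fail only at an endpoint other than $o$.
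\end{proof}

Applying the lemma $O(\log(1/\alpha))$ times leaves fewer than $\alpha n$ free coordinates. For constant $\alpha$ the Lipschitz constant remains polynomial, which gives Theorem \ref{thm:threshold}. Full proofs for this section are in Appendix \ref{app:hard}.

\subsection{Consequences for Approximate Sperner}

A Sperner coloring assigns to each $x\in\Z_{\ge0}^n$ with $\sum_ix_i=N$ a color $i$ with $x_i>0$. By \emph{finding $j$ colors} we mean finding $j$ points of distinct colors at pairwise $\ell_\infty$ distance at most one.

\begin{corollary}\label{cor:sperner}
For fixed $n>d\ge2$, finding $d+1$ colors has deterministic query complexity $N^{d-1-o(1)}$, and randomized query complexity $\Omega(N^{cd})$ for an absolute constant $c>0$. For every fixed rational $\alpha\in(0,1)$, finding $\lfloor\alpha n\rfloor+1$ colors is PPAD-complete with $N=n^{O(1)}$.
\end{corollary}

\appendix

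\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

\paragraph{Parity.}
Let $S\ne\emptyset$, and let $P\subseteq C_S$ be a full-dimensional box with integer corners. A complete simplex has exactly one door among its facets, and every other $|S|$-simplex has zero or two. An interior door belongs to two simplices of $P$, and a boundary door belongs to one. So the number of complete simplices in $P$ has the same parity as the number of doors on its boundary.

Now take $P=C_S$. No door lies in a face $y_i=N$, since there $\mu_i=0$ and the label $i$ cannot occur. The doors in the face $y_i=0$ are exactly the complete simplices of $C_{S\setminus\{i\}}$ whose extra label is $i$. Summing over all $S$ of size $j$ shows that the total number of complete simplices has the same parity in dimensions $j$ and $j-1$. In dimension $0$ there is exactly one. Hence some $S$ of size $d$ has an odd count. Bisection preserves an odd count, so the algorithm ends with a complete simplex.

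\paragraph{Accuracy.}
Let $b(v)=(v_i/f_i(v))_i$. Then $\|b(v)\|_1\ge1$ and $\|b(v)-b(v')\|_1\le(L+1)\lambda^{-2}\|v-v'\|_1$. Hence each $\mu_i$ is $2k(L+1)\lambda^{-2}$-Lipschitz. For two vertices $y,y'$ of a simplex, $\|v(y)-v(y')\|_1\le 2d/((n-d)N)\le n/N$, as $d\le n-2$. So each $\mu_i$, and also $\max_i\mu_i$, varies by at most $\epsilon/2$ over these vertices.

Let $I\supset S$ be the label set of the final simplex. At the output, each item of $I$ is within $\epsilon$ of the largest menu time. Each item outside $I$ has $y_l=0$, and so has the largest weight. Lemma \ref{lem:count} with $j=d+1$ gives the stated bound.

\paragraph{Queries.}
The boundaries of the cubes $C_S$ contain at most $2d\binom nd(N+1)^{d-1}$ integer points. Halving all sides of a cube of side $N'$ takes at most $d(N'+1)^{d-1}$ further queries. Over $N'=N,N/2,\dots,2$, these costs sum to $O(\log N)$ if $d=1$ and to $O(d(N+1)^{d-1})$ otherwise. \qed

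\section{Omitted Proofs for Section \ref{sec:det}}\label{app:det}

\subsection{Proof of Theorem \ref{thm:colors}}

All distances in this proof are in the $\ell_\infty$ norm.

\paragraph{The case $d=1$.}
We use the colorings $x\mapsto\arg\max(x+a)$ with $a\in[0,W]^n$, which are $W$-admissible. The adversary maintains a cube of consistent shifts $a$, with center $\bar a$ and side $\ell$. Given a query $x$, it answers $i=\arg\max(x+\bar a)$. It keeps the top quarter of the cube in coordinate $i$ and the bottom quarter in every other coordinate. For all remaining shifts, coordinate $i$ of $x+a$ leads by at least $\ell/2$. While $\ell>4$, every cell containing $x$ is therefore monochromatic. This lasts for $\Omega(\log W)$ queries.

\paragraph{Parameters for $d\ge2$.}
Fix an integer $J\ge1$ and put $\kappa=1+nJ$. The constants $c_0,C_1,C_2,C_3$ below depend only on $n$ and $J$. Let $B\ge2$ be a large integer, let $R$ be a positive integer to be chosen later, and set
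\[
\ell_j=RB^j\quad(0\le j\le J),\qquad h=\lfloor c_0B^{d-1}\rfloor.
\]
We answer queries $q_1,\dots,q_Q$, where $Q=h^J-1$. A \emph{$j$-cube} is a set $\ell_j(x+[0,1)^n)$ with $x\in\Z^n$. At time $t$ it is \emph{heavy} if it contains at least $h^j$ of $q_1,\dots,q_t$, and \emph{light} otherwise. No $J$-cube is ever heavy, and a light $j$-cube contains fewer than $h$ heavy $(j-1)$-cubes. Each cube changes status at most once.

\begin{lemma}\label{lem:revise}
There are colorings $\chi_0,\dots,\chi_Q$, with $\chi_t$ determined by $q_1,\dots,q_t$, such that:
\begin{enumerate}
\item[(a)] each $\chi_t$ is $2\ell_J$-admissible;
\item[(b)] $\chi_t$ uses at most $d-1$ colors on each cell contained in the ball of radius $2R$ around one of $q_1,\dots,q_t$;
\item[(c)] on any ball of radius $2R$, the colorings $\chi_{t-1}$ and $\chi_t$ differ for at most $C_2B^n$ values of $t$;
\item[(d)] $\chi_{t-1}$ and $\chi_t$ differ only within distance $C_3\ell_J$ of $q_t$.
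\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t$. For $j=J,\dots,1$ we choose a map $a^j:\mathbb R^n\to[0,\ell_j]^n$ by fixing its values on $\ell_j\Z^n$ and interpolating multilinearly. Put
\[
z^j(x)=x+\sum_{l>j}a^l(x),\qquad \chi_t(x)=\arg\max_i z^0_i(x).
\]
Property (a) is immediate. Each $a^j$ is $n$-Lipschitz, so each $z^j$ is $\kappa$-Lipschitz. Let $\gap(z)$ be the largest coordinate of $z$ minus its $d$th largest. Then $\gap\circ z^j$ is $2\kappa$-Lipschitz. We ensure, by downward induction on $j$, that
\begin{equation}\label{eq:inv}
\gap(z^j(x))\ge7\kappa\ell_j\quad\text{for all $x$ in heavy $j$-cubes.}
\end{equation}

This is vacuous for $j=J$. Assume it for $j$. Inside a heavy $j$-cube, any choice of $a^j$ gives $\gap(z^{j-1})\ge7\kappa\ell_j-\ell_j\ge7\kappa\ell_{j-1}$. For a light $j$-cube $P$, let $Y_P$ count the heavy $(j-1)$-cubes in $P$ whose lowest corner $x$ has $\gap(z^{j-1}(x))<9\kappa\ell_{j-1}$. By the Lipschitz bound, it suffices to make every $Y_P$ zero. Note that $Y_P$ depends on $a^j$ only through its values at the corners of $P$.

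Suppose that these values are independent and uniform in $[0,\ell_j]^n$. At a given $x\in P$, some corner has interpolation weight at least $2^{-n}$. Conditional on the other corners, the coordinates of $z^{j-1}(x)$ are independent, with densities at most $2^n/\ell_j$. So the probability that some $d$ of them lie within $9\kappa\ell_{j-1}$ of one another is at most
\[
\binom nd\big(18\kappa2^n/B\big)^{d-1}\le C_1B^{-(d-1)}.
\]
Thus $\mathbb E\,Y_P\le c_0C_1$.

Now fix the lattice values in $2^n$ rounds, one for each parity class of $\ell_j\Z^n$. Every $j$-cube has exactly one corner in each class, and every lattice point is a corner of $2^n$ cubes. By Markov's inequality and a union bound, each point in the current class has a value that multiplies the conditional expectation of each adjacent $Y_P$ by at most $2^n+1$. Choose such a value by a fixed rule that uses only the statuses of the adjacent $j$-cubes and of their $(j-1)$-subcubes, the restriction of $z^j$ to these cubes, and the values already fixed at their corners. After the last round, $Y_P\le(2^n+1)^{2^n}c_0C_1$. This is less than $1$ for small $c_0$, so $Y_P=0$. This proves \eqref{eq:inv}.

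For (b), each query lies in a heavy $0$-cube. A point $x$ within distance $2R$ of it has $\gap(z^0(x))\ge7\kappa R-4\kappa R>2\kappa$. On a cell containing $x$, only the top $d-1$ coordinates of $z^0(x)$ can therefore attain the maximum.

For (c) and (d), each round extends the range of dependence by $\ell_j$. So $a^j(x)$ is determined by $z^j$ and by the statuses of $j$-cubes and $(j-1)$-cubes, all within distance $(2^n+1)\ell_j$ of $x$. We unwind this recursion using $\sum_{l\le j}\ell_l\le2\ell_j$. It follows that $\chi_t(x)$ is determined by the statuses of the $j$-cubes and $(j-1)$-cubes within distance $2(2^n+1)\ell_j$ of $x$, for $j=1,\dots,J$. As $x$ ranges over a ball of radius $2R\le\ell_1$, at most $C_2B^n$ cubes are involved, where $C_2$ is an integer independent of $R$ and $B$. Each changes status at most once, which gives (c). At time $t$, only cubes containing $q_t$ change status, which gives (d).
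\end{proof}

\paragraph{Making the answers permanent.}
Set $R=2C_2B^n+1$. Let $\psi_t$ agree with $\chi_{t-1}$ and $\chi_t$ wherever these two agree, and let it take the single color $\arg\max_i q_{t,i}$ elsewhere. By (a) and (d), all the colorings $\chi_t$ and $\psi_t$ are $W_0$-admissible for some $W_0=O(\ell_J)=O(B^{J+n})$.

The adversary keeps a current coloring, initially $\chi_0$, and a ball around each past query. When a lattice point first belongs to a ball, it is \emph{frozen}: it permanently receives its color under the current coloring. Query $q_t$ is handled as follows.
\begin{enumerate}
\item Switch the current coloring from $\chi_{t-1}$ to $\psi_t$, and then to $\chi_t$. Just before each switch, increase by one the radius around each earlier query $q$ for which that switch changes a color within distance $2R$ of $q$.
\item Open a ball of radius $1$ around $q_t$, and answer with the frozen color of $q_t$.
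\end{enumerate}
By (c), no radius exceeds $1+2C_2B^n=R$. At the end, color all unfrozen points by $\chi_Q$. The result is $W_0$-admissible and agrees with every answer.

Let $\sigma$ be a cell containing a query, so that all its points are eventually frozen. Consider the first moment at which one of them is frozen, say by the ball around $q$. Then $\sigma$ lies within distance $R+1\le2R$ of $q$. This moment is either the opening of that ball or an increase just before a switch. Any later switch that changes a color on $\sigma$ is preceded by a further increase of the radius around $q$, and that increase freezes all of $\sigma$.

In the case of an opening, all colors on $\sigma$ therefore come from one $\chi_t$ with $q=q_t$. In the other case they come from two consecutive colorings. One of these is a $\chi_t$ with $q\in\{q_1,\dots,q_t\}$, and the other is $\psi_t$ or $\psi_{t+1}$, which adds at most one color. By (b), $\sigma$ has at most $d$ colors.

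Finally, given $W$, take the largest $B$ with $W_0\le W$. Then $Q=\Omega(B^{J(d-1)})=\Omega(W^{(d-1)J/(J+n)})$, and the exponent exceeds $d-1-\delta$ for large $J$. \qed

\subsection{Proof of Theorem \ref{thm:det}}

Choose $\theta$ with $(1-\theta)k/\Lambda(d)>1+\epsilon$. Put $N=L/n$ and $W=\theta N/n-2$. Given a $W$-admissible coloring $\chi$, let $\tilde\chi_i$ be the multilinear interpolation of the indicator of color $i$, and define
\[
s_i(v)=\min\{1,\ n\,\tilde\chi_i(Nv)\}.
\]
The functions $\tilde\chi_i$ sum to one and are $1$-Lipschitz in $\ell_1$. So $\max_is_i=1$, and each $s_i$ is $L$-Lipschitz. If $s_i(v)>0$, then color $i$ occurs within $\ell_\infty$ distance $1$ of $Nv$. Hence $v_i\ge\|v\|_\infty-(W+2)/N\ge(1-\theta)\|v\|_\infty$, and $s$ is a $(\theta,L)$-selector.

A query to the model of Lemma \ref{lem:transfer} at $v$ can be answered by querying the $2^n$ corners of a unit cube containing $Nv$. We may assume that the algorithm queries its output. If the output is $\epsilon$-steady, the corresponding cell has more than $d$ colors. Since $W=\Theta(L)$, Theorem \ref{thm:colors} gives the result. \qed

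\section{Omitted Proofs for Section \ref{sec:hard}}\label{app:hard}

We use three known facts.
\begin{enumerate}
\item[(F1)] \textsc{End-of-Line} on $V$ vertices requires $\Omega(V)$ randomized queries. Indeed, on a uniformly random Hamiltonian path from $o$, at least $V-1-2t$ fragments not containing $o$ remain after $t$ unsuccessful queries, and each is equally likely to come last.
\item[(F2)] A \emph{planar instance} of precision $w\le1/4$ is an $O(1)$-Lipschitz map $b:[-1,1]^2\to[-\frac14,\frac14]^2$. A solution is a point $y$ with $\|b(y)-y\|_\infty<w$. Finding one is PPAD-hard when $w$ is written in binary \citep{CD09}, and requires $w^{-\Omega(1)}$ randomized queries \citep{CT07}. These are the usual continuous forms of the grid results, obtained by piecewise linear interpolation and rescaling.
\item[(F3)] Given at most $m$ points of $\mathbb F_q^2$ and $D\ge1$, one can list in time $\mathrm{poly}(m,q)$ all polynomials of degree at most $D$ that pass through more than $\sqrt{mD}$ of them \citep{GS99}.
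\end{enumerate}
Lipschitz constants on the cube refer to the $\ell_\infty$ norm. Let $|x|_{(m)}$ be the $m$th smallest of the numbers $|x_i|$, with $|x|_{(n+1)}=1$. Define
\[
g_m(x)=\big[4|x|_{(m+1)}-3\big]_0^1.
\]
This function is $4$-Lipschitz and equals $1$ on $X_m$. It is positive only if at most $m$ coordinates have $|x_i|\le3/4$.

\subsection{Proof of Lemma \ref{lem:thin}}

\paragraph{Drawing the graph.}
Subdivide every edge into $20$ edges, so that there are at most $20V$ vertices and every cycle has length at least $20$. Let $\Gamma$ be the union of the edges, viewed as directed segments of length one. Points in different components are at infinite distance.

Let $D=\lfloor m/50\rfloor$. Since $q^{D+1}\ge20V$, we can identify the vertices with distinct polynomials $u$ of degree at most $D$ over $\mathbb F_q=\{0,\dots,q-1\}$. Place $u$ at the point $a(u)\in[-\frac12,\frac12]^n$ with $a_i(u)=u(i-1)/q-\frac12$. For $y,y'\in\mathbb R^n$ and $t\in[0,1]$, define
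\[
\mix_t(y,y')_i=y_i+[nt-i+1]_0^1\,(y'_i-y_i).
\]
This moves from $y$ to $y'$ one coordinate at a time, so all but at most one of its coordinates are copied from $y$ or $y'$. For the point $p$ at position $t$ on the edge $(u,u')$, put $a(p)=\mix_t(a(u),a(u'))$.

If $p,p'\in\Gamma$ are at distance more than $2$, they lie on edges with no common vertex. Distinct polynomials agree in at most $D$ places. Therefore $|a_i(p)-a_i(p')|\ge1/q$ for all but at most $4D+2\le0.1m$ coordinates.

\paragraph{Agreement and rounding.}
Let $w=1/(4q)$. For $x\in[-1,1]^n$ and $p\in\Gamma$, put
\[
\rho(x,p)=\frac{g_m(x)}m\sum_{i=1}^n\Big[2-\frac{|x_i-a_i(p)|}w\Big]_0^1,
\qquad F_p(x)=\clip\Big(\frac{x-a(p)}w\Big).
\]
Only coordinates with $|x_i|\le3/4$ contribute to the sum. A coordinate with $|a_i(p)-a_i(p')|\ge4w$ cannot contribute for both $p$ and $p'$. Hence, for every $x$,
\begin{equation}\label{eq:excl}
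\rho(x,p)+\rho(x,p')\le1.1\quad\text{if $p$ and $p'$ are at distance more than }2.
\end{equation}
Each $F_p$ is face-preserving. A free coordinate of $F_p(x)$ contributes $1$ to the sum, so
\begin{equation}\label{eq:free}
F_p(x)\text{ has at most }m\rho(x,p)\text{ free coordinates if }x\in X_m.
\end{equation}
Let $\Gamma_0$ be the finite set of points at multiples of $1/(4qn)$ along the edges, and let $\rho(x)=\max_{p\in\Gamma_0}\rho(x,p)$. The drawing moves with $\ell_1$ speed at most $n$. It follows that $\rho(x,p)\le\rho(x)+1/m\le\rho(x)+0.01$ for all $p\in\Gamma$.

\paragraph{The map.}
If $\rho(x)\le0.7$, let $\Phi(x)=F_o(x)$. Suppose that $\rho(x)\ge0.7$. By \eqref{eq:excl} and the absence of short cycles, the set
\[
Z(x)=\{p\in\Gamma_0:\rho(x,p)>0.6\}
\]
lies in an arc of length at most $2$. Let $\pi(x)$ be its weighted mean along this arc, with weights $\rho(x,p)-0.6$. Starting at $\pi(x)$, move along $\Gamma$ by the signed distance
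\[
\tau(x)=-5+10\,[10\rho(x)-8]_0^1,
\]
stopping if the path ends. Call the resulting point $p(x)$, and set
\[
\Phi(x)=\mix_{t(x)}\big(F_o(x),F_{p(x)}(x)\big),\qquad t(x)=[10\rho(x)-7]_0^1.
\]
The two definitions agree when $\rho(x)=0.7$, and $\Phi$ is face-preserving.

The functions $\rho(\cdot,p)$ and $\rho(\cdot)$ are $O(q)$-Lipschitz. Where $\rho(x)\ge0.7$, the weights sum to at least $0.1$, and $O(qn)$ of them are nonzero. For sufficiently close $x,x'$ in this region, the sets $Z(x)$ and $Z(x')$ intersect, and so lie in a common arc of length at most $4$. Hence $\pi$ is locally $O(q^2n)$-Lipschitz. Each remaining operation is $q^{O(1)}$-Lipschitz. As the cube is convex, $\Phi$ is $q^{O(1)}$-Lipschitz on all of it.

\paragraph{Counting free coordinates.}
Let $x\in X_m$. If $\rho(x)\le0.7$, then \eqref{eq:free} gives at most $0.7m$ free coordinates. Otherwise, let $p^*\in\Gamma_0$ attain $\rho(x)$. It lies within distance $2$ of $\pi(x)$. If an endpoint other than $o$ lies within distance $5$ of $\pi(x)$, we have found a solution. Assume that none does, so that the move can stop only at $o$. There are three cases.
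\begin{itemize}
\item Suppose $0.7<\rho(x)\le0.8$, so that $\tau(x)=-5$. If $p(x)=o$, then $\Phi(x)=F_o(x)$ has at most $0.8m$ free coordinates. Otherwise both $o$ and $p(x)$ are at distance at least $5$ from $\pi(x)$, and so at least $3$ from $p^*$. By \eqref{eq:excl} and \eqref{eq:free}, each of $F_o(x)$ and $F_{p(x)}(x)$ has at most $0.4m$ free coordinates. Their mixture has at most $0.8m+1$.
\item Suppose $0.8<\rho(x)\le0.9$. Then $\Phi(x)=F_{p(x)}(x)$ has at most $(\rho(x)+0.01)m\le0.91m$ free coordinates.
\item Suppose $\rho(x)>0.9$, so that $\tau(x)=5$. A forward move cannot stop at $o$, so $p(x)$ is at distance at least $3$ from $p^*$. Then $\Phi(x)=F_{p(x)}(x)$ has at most $0.2m$ free coordinates.
\end{itemize}
In every case $\Phi(x)\in X_{\lfloor0.91m\rfloor}$.

\paragraph{Evaluation.}
It suffices to find the points of $\Gamma_0$ with $\rho(x,p)>0.6$. There are none if $g_m(x)=0$. Otherwise, round each of the at most $m$ coordinates with $|x_i|\le3/4$ to the nearest symbol. If $\rho(x,p)>0.6$, then one endpoint of an edge containing $p$ agrees with the rounded word in at least $(0.6m-1)/2\ge0.29m>\sqrt{mD}$ places. By (F3) we can list all vertices with agreement at least $0.29m$. There are at most three, since $4(0.29m)-6D>m$. We then explore the graph to a constant distance from these vertices, using $O(1)$ queries, and evaluate $\rho(x,p)$ at $O(qn)$ points. \qed

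\subsection{Removing the Last Dimensions}

\begin{lemma}\label{lem:planar}
Let $2\le m\le n$, and let $b$ be a planar instance of precision $w$. There is a face-preserving, $O(1/w)$-Lipschitz self-map $\Phi$ of the cube, computable in polynomial time with one query to $b$, such that each $x\in X_m$ either has $\Phi(x)\in X_{m-1}$ or yields a solution of $b$.
\end{lemma}
\begin{proof}
Let $\omega(x)=\min\{g_m(x),[3-4|x|_{(m)}]_0^1\}$. Where $\omega>0$, the set $\{i:|x_i|<3/4\}$ has exactly $m$ elements and is locally constant. Let $i<i'$ be its two least elements. Define $a(x)$ to equal $\omega(x)b(x_i,x_{i'})$ in coordinates $i,i'$ and zero elsewhere. Where $\omega=0$, let $a(x)=0$. Then $a$ is $O(1)$-Lipschitz and $\|a\|_\infty\le1/4$. So $\Phi(x)=\clip((x-a(x))/w)$ is face-preserving and $O(1/w)$-Lipschitz.

Suppose that $x\in X_m$ and that $\Phi(x)$ has $m$ free coordinates. These are the free coordinates of $x$, and each satisfies $|x_l-a_l(x)|<w$. Thus $|x_l|<1/2$ for each of them, so $\omega(x)=1$ and $(x_i,x_{i'})$ is a solution.
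\end{proof}

\subsection{Constructing Selectors}

\begin{lemma}\label{lem:cube}
Let $\Phi$ be a face-preserving, $H$-Lipschitz self-map of the cube, and let $0<\theta<1$. Define
\[
x_i(v)=\clip\Big(1-\frac2\theta\Big(1-\frac{v_i}{\|v\|_\infty}\Big)\Big),\qquad
y=\frac{\mathbf 1+\Phi(x(v))}2,\qquad
s_i(v)=\min\Big\{1,\ n\,y_i\prod_{l<i}(1-y_l)\Big\}.
\]
Then $s$ is a $(\theta,O(n^3H/\theta))$-selector, and $|\supp s(v)|\le j$ whenever $\Phi(x(v))\in X_{j-1}$.
\end{lemma}
\begin{proof}
An item of largest weight has $x_i=1$, and hence $y_i=1$. So the products $y_i\prod_{l<i}(1-y_l)$ sum to one, and $\max_is_i=1$. If $v_i\le(1-\theta)\|v\|_\infty$, then $x_i=-1$ and $s_i=0$. The map $x(\cdot)$ is $O(n/\theta)$-Lipschitz, and $s_i$ is $n^2$-Lipschitz in $y$. Finally, $s_i>0$ only if $0<y_i<1$ or $i$ is the first index with $y_i=1$.
\end{proof}

\begin{lemma}\label{lem:selector}
There are absolute constants $C,c'>0$ such that the following holds for $2\le j<n$, $0<\theta<1$ and $V\ge4$. Let
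\[
L_0=\theta^{-1}\,n^{C\log(2n/j)}\,V^{C/j}.
\]
Finding $v$ with $|\supp s(v)|>j$ in a $(\theta,L_0)$-selector $s$ requires $\Omega(V^{c'}/\log n)$ randomized queries. If $j\ge100$ and $\theta$ is a fixed rational, then \textsc{End-of-Line} on $V$ vertices reduces to this problem with overhead polynomial in $n$ and $V^{1/j}$.
\end{lemma}
\begin{proof}
Take an \textsc{End-of-Line} instance on $V$ vertices and a planar instance of precision $1/V$. Start with $m=n$. While $m\ge\max\{j,100\}$, apply the map of Lemma \ref{lem:thin} with the least admissible prime, and replace $m$ by $\lfloor0.91m\rfloor$. Then, while $m\ge j$, apply the map of Lemma \ref{lem:planar} and decrease $m$ by one. Every point of the cube is either sent into $X_{j-1}$ or yields a solution of one of the two instances.

The first phase has $O(\log(2n/j))$ steps, and the values $1/m$ over these steps sum to $O(1/j)$. Its Lipschitz constant is therefore $n^{O(\log(2n/j))}V^{O(1/j)}$. The second phase has fewer than $100$ steps and occurs only if $j<100$, so it contributes $V^{O(1)}=V^{O(1/j)}$. Lemma \ref{lem:cube} now gives a $(\theta,L_0)$-selector. Evaluating it takes $O(\log n)$ queries to the instances, as does extracting a solution from a point with $|\supp s(v)|>j$.

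Solutions of both problems can be verified, so success probabilities can be amplified. By (F1), (F2) and Yao's principle, for large $V$ each problem has an input distribution on which $V^{c'}$ queries succeed with probability less than $1/4$. Draw the two instances independently from these distributions. Then $V^{c'}$ queries solve at least one of them with probability less than $1/2$, which gives the query bound.

If $j\ge100$, the planar instance is not used, and all the primes are polynomial in $n$ and $V^{1/j}$. One step maps a vector with common denominator $\Delta$ to a vector with common denominator at most $(\Delta q)^{O(1)}$. Over $O(\log n)$ steps the bit lengths thus remain polynomial.
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}

The first part follows from \eqref{eq:unif}, since $k/\Lambda(1)\le k/(\lambda n)\le\beta/\lambda$.

For the second part, choose rationals $\alpha,\theta>0$ with $(1-\theta)\beta>(1+\epsilon)(\lambda+\alpha)$, and put $j=\lfloor\alpha n\rfloor$. For large $n$ we have $j\ge100$ and $(1-\theta)k/\Lambda(j)>1+\epsilon$. Apply Lemma \ref{lem:selector} with $V=n^n$. Both $L_0$ and $V^{1/j}$ are $n^{O(1)}$. By Lemma \ref{lem:transfer}, finding an $\epsilon$-steady vector requires $n^{\Omega(n)}$ queries. It also solves any \textsc{End-of-Line} instance whose vertices have names of at most $n$ bits, and so is PPAD-hard. Conversely, a grid of mesh $n^{-O(1)}$ contains a point satisfying Lemma \ref{lem:exist}, so $n^{O(n)}$ queries suffice. \qed

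\subsection{Proof of Theorem \ref{thm:fixed}}

Choose a rational $\theta$ with $(1-\theta)k/\Lambda(d)>1+\epsilon$. Since $n$ and $\theta$ are fixed, Lemma \ref{lem:selector} with $j=d$ has $L_0\le L$ for some $V=\Theta(L^{d/C})$. Lemma \ref{lem:transfer} then gives the query bound with $c=c'/C$.

For PPAD-hardness, take a planar instance of precision $w$ and compose the maps of Lemma \ref{lem:planar} for $m=n,\dots,d$. There are constantly many of them, so the composition runs in polynomial time and is $w^{-O(1)}$-Lipschitz. By Lemmas \ref{lem:cube} and \ref{lem:transfer}, an $\epsilon$-steady vector of the resulting model solves the planar instance. \qed

\subsection{Proof of Corollary \ref{cor:sperner}}

An $N/(2n)$-admissible coloring restricts to a Sperner coloring, and points at pairwise distance at most one lie in a common cell. Theorem \ref{thm:colors} thus gives the deterministic lower bound. The matching upper bound follows by searching a single $d$-dimensional face \citep{DQS12}.

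For the remaining claims, take a $(\frac12,L_0)$-selector $s$ from Lemma \ref{lem:selector} and any $N>nL_0$. Color $x$ by the least $i$ with $s_i(x/N)=1$. This is a Sperner coloring. If $\|x-x'\|_\infty\le1$, then $\|s(x/N)-s(x'/N)\|_\infty<1$, so the color of $x'$ belongs to $\supp s(x/N)$. Finding $j+1$ colors therefore finds a point with $|\supp s|>j$. For fixed $n$, take $j=d$ and $V=\Theta(N^{d/C})$. For growing $n$, take $j=\lfloor\alpha n\rfloor$ and $V=n^n$. Membership in PPAD holds because the problem relaxes the search for a fully colored simplex. \qed

\end{document}
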